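# When Does an Optimal Adjustment Set Exist for the Weighted Controlled Direct Effect?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *weighted controlled direct effect* (WCDE) condenses the direct effects of a treatment at different mediator levels into one number. Lin, Guo and Gan (2025) state that, in every causal DAG, the non-treatment parents of the outcome (the *O-set*) form the valid adjustment set of smallest asymptotic variance. We show that this fails on a DAG with five vertices, and we replace it with an exact characterization. First, we give a necessary and sufficient criterion for validity that can be checked in linear time. Next, we derive the efficiency bound in the DAG model and determine the graphs on which the O-set attains it. Lastly, we prove a dichotomy governed by a graphical object that we call a *free root*. Without a free root, the O-set is optimal at every law. With one, no optimal set exists, and every valid set loses to another by an unbounded factor.

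## 1 Introduction

A controlled direct effect compares two treatments while the mediators are held at chosen values. Drawing those values from the mediators' own distribution gives the WCDE, which has been used to look for direct discrimination (Pearl, 2000; Maasch et al., 2025). Many adjustment sets can identify it, and their estimators differ in precision.

Lin, Guo and Gan (2025), henceforth LGG, began the study of this choice. They derived the influence function attached to an adjustment set and proved four variance comparison lemmas. Their main result, Theorem 4.3, asserts that the O-set is always optimal. Two questions nevertheless remain open.

- *Which sets are valid?* Their criterion refers to a necessary and sufficient condition for the controlled direct effect, which they leave to future work. It also misclassifies sets in both directions (Remark 2.5).
- *When is the O-set optimal?* Their proof uses a separation that valid sets need not satisfy, and its conclusion can fail (Example 4.2).

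**Contributions.** We answer both questions for a known, fully observed DAG. First, we characterize the *valid adjustment sets* (VASs) through two d-separations (Theorem 2.4). Second, we exhibit an estimator that is at least as precise as every VAS, and we determine when the O-set matches it (Theorem 3.1). Third, and mainly, we prove that an optimal VAS exists if and only if there is no free root (Theorem 4.4). We also identify exactly which valid sets can beat the O-set (Lemmas 4.5 and 4.6). Lastly, we extend the dichotomy to effects that fix only some mediators, for sets avoiding the usual forbidden vertices (Corollary 5.1).

**Outline.** Section 2 treats validity, Section 3 influence functions and efficiency, and Section 4 optimality. Section 5 gives the extension. Complete proofs are in the appendices.

**Related Works.** For total effects, validity was characterized by Shpitser et al. (2010) and Perković et al. (2018). In a fully observed DAG with a single treatment, an optimal set always exists (Henckel et al., 2022; Rotnitzky and Smucler, 2020; Witte et al., 2020). Hidden variables can destroy this property (Smucler et al., 2022; Runge, 2021), and Kim et al. (2026) determine exactly when they do. Okubo (2026) shows that it also fails for the effect on the treated. These results do not cover the WCDE, whose formula integrates against a *product of two marginal laws*.

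We borrow several tools. The variance decompositions and the tangent-space projection follow Rotnitzky and Smucler (2020) and LGG. Theorem 3.1 is a WCDE counterpart of efficiency results of Rotnitzky and Smucler (2020) and Guo et al. (2023), and is related to collapsibility (Kim and Kim, 2006). Kim et al. (2026) likewise reduce the existence of an optimum to the optimality of one candidate. Parity models along paths are standard in completeness proofs, and vector-valued vertices are used in a similar way by Evans (2016).

## 2 Setting and a Complete Criterion for Valid Adjustment

**Causal Model.** Let $\mathcal G=(\mathbf V,\mathbf E)$ be a causal DAG with treatment $A\in\{-1,1\}$ and real outcome $Y$. We assume throughout that $A\to Y$ is an edge. Otherwise the WCDE is zero at every law and there is nothing to estimate. The sets $\mathrm{An}(\mathbf S)$ and $\mathrm{De}(\mathbf S)$ include $\mathbf S$, and $\perp_{\mathcal G}$ denotes d-separation. Put

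$$
\mathbf M=(\mathrm{De}(A)\cap \mathrm{An}(Y))\setminus\{A,Y\},\qquad \mathbf O=\mathrm{Pa}(Y)\setminus\{A\},\qquad \mathbf M'=\mathbf O\cap\mathbf M,\qquad \mathbf C=\mathbf O\setminus\mathbf M .
$$

No vertex of $\mathbf C$ descends from $A$. Every mediator has a directed path of mediators, possibly trivial, to $\mathbf M'$.

Let $\mathcal P(\mathcal G)$ be the set of strictly positive laws that factorize according to $\mathcal G$. The variables other than $A$ may have arbitrary finite state spaces. Remark 4.8 covers continuous variables. A *sign* is a $\pm1$-valued variable, and it is *fair* if its mean is zero.

**Definition 2.1 (WCDE).**

$$
\theta(P)=\sum_{\mathbf m'}p(\mathbf m')\big\{\mathbb E[Y\mid do(1,\mathbf m')]-\mathbb E[Y\mid do(-1,\mathbf m')]\big\}.
$$

For $\mathbf Z\subseteq\mathbf V\setminus\{A,Y\}$, write $\mathbf Z_1=\mathbf Z\cap\mathbf M$ and $\mathbf Z_2=\mathbf Z\setminus\mathbf M$. Let $\mu_{\mathbf Z}(a,\mathbf z)=\mathbb E[Y\mid a,\mathbf z]$ and $\tau_{\mathbf Z}(\mathbf z)=\mu_{\mathbf Z}(1,\mathbf z)-\mu_{\mathbf Z}(-1,\mathbf z)$. The adjustment functional of LGG is

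$$
\theta_{\mathbf Z}(P)=\sum_{\mathbf z_1,\mathbf z_2}p(\mathbf z_1)\,p(\mathbf z_2)\,\tau_{\mathbf Z}(\mathbf z_1,\mathbf z_2).
$$

**Definition 2.2 (VAS).** The set $\mathbf Z$ is *valid* if $\theta_{\mathbf Z}(P)=\theta(P)$ for all $P\in\mathcal P(\mathcal G)$.

The truncated factorization shows that $\mathbf O$ is valid. To describe the other valid sets, let $\mathbf U=\mathbf U(\mathbf Z)$ consist of the vertices $u$ such that

- **(U1)** $\mathrm{An}(u)\cap\mathrm{An}(\{A\}\cup\mathbf C\cup\mathbf Z_1)=\emptyset$;
- **(U2)** some directed path from $u$ to $\mathbf M'$ has no vertex in $\mathbf Z$, except possibly $u$.

The set $\mathbf U$ is disjoint from $\{A\}\cup\mathbf C\cup\mathbf M$, but it may meet $\mathbf Z_2$.

**Condition 2.3 (Adjustment criterion).**

- **(V1)** $\mathbf Z\cap\mathrm{De}(Y)=\emptyset$;
- **(V2)** $(\mathbf C\cup\mathbf U)\setminus\mathbf Z_2\ \perp_{\mathcal G}\ \{A\}\cup\mathbf Z_1\ \mid\ \mathbf Z_2$;
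- **(V3)** $\mathbf M'\setminus\mathbf Z_1\ \perp_{\mathcal G}\ \{A\}\cup\mathbf C\cup(\mathbf Z_2\setminus\mathbf U)\ \mid\ \mathbf Z_1\cup\mathbf U$.

**Theorem 2.4 (Soundness and completeness).** *A set $\mathbf Z$ is a VAS if and only if it satisfies Condition 2.3.*

Computing $\mathbf U$ and testing the condition takes a fixed number of graph searches, hence time $O(|\mathbf V|+|\mathbf E|)$. The proof is in Appendix B.1. Sufficiency is a short factorization. For necessity, we show that every violation produces one of four kinds of walk, and that each kind carries a law at which adjustment is biased.

**Remark 2.5 (Comparison with LGG).** Take $A\to B_0\to B\to M\to Y$ together with $A\to Y$ and $B\leftarrow W\to M$. The set $\{B_0,B,W\}$ meets Condition 2.5 of LGG. However, $\mathbf U=\emptyset$ and (V3) fails, so it is invalid. The set $\{B_0,B\}$ is valid. Yet it fails their requirement C2, because $W$ confounds the effect of $B$.

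## 3 Influence Functions and the Efficiency Bound

By Theorem 3.4 of LGG, every *regular asymptotically linear* (RAL) estimator of $\theta_{\mathbf Z}$ in the nonparametric model has influence function

$$
\psi_{\mathbf Z}=r_{\mathbf Z}\,(Y-\mu_{\mathbf Z})+f_{\mathbf Z}(\mathbf Z_1)+g_{\mathbf Z}(\mathbf Z_2),\tag{3.1}
$$

where

$$
r_{\mathbf Z}=\frac{A\,p(\mathbf Z_1)p(\mathbf Z_2)}{p(A,\mathbf Z)},\qquad
f_{\mathbf Z}=\sum_{\mathbf z_2}p(\mathbf z_2)\tau_{\mathbf Z}(\cdot,\mathbf z_2)-\theta_{\mathbf Z},\qquad
g_{\mathbf Z}=\sum_{\mathbf z_1}p(\mathbf z_1)\tau_{\mathbf Z}(\mathbf z_1,\cdot)-\theta_{\mathbf Z}.
$$

Its asymptotic variance is $\sigma^2_{\mathbf Z}(P)=\mathbb E\psi_{\mathbf Z}^2$. For $\mathbf Z=\mathbf O$ we write simply $\mu,\tau,r,f,g$, and we put $h=f(\mathbf M')+g(\mathbf C)$.

Adjustment need not use all the independences of $\mathcal G$. Let $\widehat P$ be the product of the empirical conditional tables of each vertex given its parents. A vertex set is *complete* if its members are pairwise adjacent. A *v-structure* is a triple $u\to v\leftarrow u'$ with $u,u'$ distinct and nonadjacent.

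**Theorem 3.1 (Efficiency).**

*(a) The estimator $\theta(\widehat P)$ is efficient in the DAG model, with influence function*

$$
\psi_{\rm eff}=r\,(Y-\mu)+\sum_{v\in\mathrm{An}(\mathbf O)}\big\{\mathbb E[h\mid v,\mathrm{Pa}(v)]-\mathbb E[h\mid \mathrm{Pa}(v)]\big\}.
$$

*Every VAS satisfies $\sigma^2_{\mathbf Z}=\mathbb E\psi_{\rm eff}^2+\mathbb E(\psi_{\mathbf Z}-\psi_{\rm eff})^2$.*

*(b) We have $\sigma^2_{\mathbf O}=\mathbb E\psi^2_{\rm eff}$ at every $P\in\mathcal P(\mathcal G)$ if and only if $\mathbf M'$ and $\mathbf C$ are each complete and $\mathrm{An}(\mathbf O)$ contains no v-structure.*

The proof is in Appendix B.2.

## 4 Existence of an Optimal Valid Adjustment Set

**Definition 4.1 (Optimal VAS).** A VAS $\mathbf Z^*$ is *optimal* if $\sigma^2_{\mathbf Z^*}(P)\le\sigma^2_{\mathbf Z}(P)$ for every VAS $\mathbf Z$ and every $P\in\mathcal P(\mathcal G)$.

**Example 4.2 (The O-set can lose).** Consider the DAG

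$$
A\to B\to M\to Y,\qquad A\to Y,\qquad W\to M .
$$

Here $\mathbf O=\{M\}$. The set $\mathbf Z=\{B,W\}$ is valid, because $B$ and $W$ are independent:

$$
\theta_{\mathbf Z}=\sum_{b,w,m}p(b)p(w)p(m\mid b,w)\tau(m)=\sum_m p(m)\tau(m)=\theta .
$$

It also meets the criterion of LGG.

Let $A,B,W$ be fair signs and let $\xi,\eta$ be signs of mean $\rho\in(0,1)$, all independent. Set $M=BW\xi$ and $Y=AM\eta$. Then $r=r_{\mathbf Z}=2A$, and (3.1) gives

$$
\psi_{\mathbf O}=2A(Y-\rho AM)+2\rho M=2AY,\qquad \psi_{\mathbf Z}=2A(Y-\rho^2ABW).
$$

Therefore

$$
\sigma^2_{\mathbf O}=4,\qquad \sigma^2_{\mathbf Z}=4(1-\rho^4).
$$

The O-set loses for every $\rho$, and the ratio diverges as $\rho\to1$. The strict inequality survives small perturbations of the conditional tables, so it does not depend on unfaithfulness.

This contradicts Theorem 4.3 of LGG. Step 2 of their proof uses the separation

$$
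\mathbf M'\setminus\mathbf Z_1\ \perp_{\mathcal G}\ \mathbf Z_2\ \mid\ \mathbf Z_1,\tag{4.1}
$$

which fails in the example. The next definition describes every graph in which such a failure can occur.

**Definition 4.3 (Free root).** For a vertex $W$ without parents, let $\mathbf D_W=\mathbf M\cap\mathrm{De}(W)$. We call $W$ a *free root* if $\mathbf D_W\ne\emptyset$ and

$$
\mathbf D_W\ \perp_{\mathcal G}\ \{A\}\cup\mathbf C\ \mid\ \mathbf M\setminus\mathbf D_W .
$$

**Theorem 4.4 (Optimality dichotomy).** *The following are equivalent:*

1. *$\mathbf O$ is an optimal VAS.*
2. *An optimal VAS exists.*
3. *$\mathcal G$ has no free root.*

*If $\mathcal G$ has a free root, then for every VAS $\mathbf Z$ there is a VAS $\mathbf Z'$ with*

$$
\sup_{P\in\mathcal P(\mathcal G)}\ \sigma^2_{\mathbf Z}(P)/\sigma^2_{\mathbf Z'}(P)=\infty .
$$

Statement 3 needs one d-separation test per root, so it is decidable in time $O(|\mathbf V|(|\mathbf V|+|\mathbf E|))$. It holds, for example, if every vertex of $\mathbf M'$ has a parent in $\{A\}\cup\mathbf C$. It also holds if every root is an ancestor of $\{A\}\cup\mathbf C$, as in both synthetic graphs of LGG.

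The proof has four steps. The three lemmas are proved in Appendix C.

**Step 1: Sets That Never Beat the O-set.** Under (4.1), the difference $\psi_{\mathbf Z}-\psi_{\mathbf O}$ is orthogonal to $\psi_{\mathbf O}$.

**Lemma 4.5 (Dominance).** *If a VAS $\mathbf Z$ satisfies (4.1), then $\sigma^2_{\mathbf O}(P)\le\sigma^2_{\mathbf Z}(P)$ for all $P\in\mathcal P(\mathcal G)$.*

**Step 2: Every Other Valid Set Sometimes Wins.** Validity forces any failure of (4.1) to contain a stretched copy of Example 4.2.

**Lemma 4.6 (Reversal).** *If a VAS $\mathbf Z$ violates (4.1), then $\sup_P\sigma^2_{\mathbf O}(P)/\sigma^2_{\mathbf Z}(P)=\infty$.*

**Step 3: From Sets to Roots.** The search over exponentially many sets reduces to one candidate per root.

**Lemma 4.7 (Canonical competitors).** *Some VAS violates (4.1) if and only if $\mathcal G$ has a free root. For a free root $W$, the set $(\mathbf M\setminus\mathbf D_W)\cup\mathbf C\cup\{W\}$ is such a VAS.*

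**Step 4: No Other Set Can Replace the O-set.** Lemmas 4.5 and 4.7 give $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. The last assertion of the theorem gives $2\Rightarrow3$, so it remains to prove that assertion. Suppose there is a free root, and let $\mathbf Z$ be a VAS.

If $\mathbf Z\supseteq\mathbf O$, then (4.1) holds vacuously, so $\sigma^2_{\mathbf Z}\ge\sigma^2_{\mathbf O}$ at every law. Take $\mathbf Z'$ from Lemma 4.7 and apply Lemma 4.6.

Otherwise choose $o\in\mathbf O\setminus\mathbf Z$. Let all variables other than $Y$ be independent fair signs, and set $Y=o\,\eta$ for an independent sign $\eta$ of mean $\rho$. Then $\sigma^2_{\mathbf Z}=4$ and $\sigma^2_{\mathbf O}=4(1-\rho^2)$. Take $\mathbf Z'=\mathbf O$ and let $\rho\to1$. ∎

## 5 Fixing Only Some of the Mediators

LGG leave open the analysis of effects that fix a subset $\mathbf K\subseteq\mathbf M$:

$$
\theta^{\mathbf K}=\sum_{\mathbf k}p(\mathbf k)\big\{\mathbb E[Y\mid do(1,\mathbf k)]-\mathbb E[Y\mid do(-1,\mathbf k)]\big\}.
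$$

Let $\mathbf N$ be the set of vertices of $\mathbf M\cup\{Y\}$ that have a directed path to $Y$ disjoint from $\mathbf K$. In this section, in place of the edge $A\to Y$, assume that $A\in\mathrm{Pa}(\mathbf N)$ and $\mathbf K\cap\mathrm{De}(\mathbf N)=\emptyset$.

Form $\mathcal G_{\mathbf K}$ by deleting $\mathrm{De}(\mathbf N)\setminus\{Y\}$ and giving $Y$ the parent set $\mathrm{Pa}(\mathbf N)\setminus\mathbf N$. This is a version of the forbidden projection of Witte et al. (2020).

**Corollary 5.1.** *Restrict attention to sets $\mathbf Z$ disjoint from $\mathrm{De}(\mathbf N)$, and call such a set valid if $\theta_{\mathbf Z}=\theta^{\mathbf K}$ on $\mathcal P(\mathcal G)$. Then Theorems 2.4 and 4.4 hold, with all graphical notions read in $\mathcal G_{\mathbf K}$.*

For $\mathbf K=\emptyset$, the graph $\mathcal G_{\mathbf K}$ has no mediators and hence no free root. This agrees with the unconditional optimality theorem of Rotnitzky and Smucler (2020) for the average treatment effect.

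## 6 Discussion

The WCDE formula treats its two blocks as independent. When two causes of a mediator really are independent, putting them in different blocks exploits a constraint that the empirical law of the mediator ignores. Theorem 4.4 shows that this is the only way in which a valid set can beat the O-set. When it can happen, the best set depends on the law, whereas the estimator of Theorem 3.1 is asymptotically at least as precise as all of them.

Theorem 2.4 and Lemmas 4.5 and 4.6 concern one set at a time, so they still apply when vertices outside $\mathbf Z\cup\mathbf O\cup\{A,Y\}$ are hidden. We have not characterized the existence of an optimum among observed sets in that case. Nor have we treated sets meeting $\mathrm{De}(\mathbf N)$ in Section 5.

## References

- Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scand. J. Statist.*
- Guo, F. R., Perković, E. and Rotnitzky, A. (2023). Variable elimination, graph reduction and the efficient g-formula. *Biometrika.*
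- Henckel, L., Perković, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *JRSS B.*
- Kim, J., Youn, Y. D., Yoo, S., Cho, S. and Lee, S. (2026). Uniformly optimal nonparametric adjustment: a complete graphical characterization. arXiv:2612.33308.
- Kim, S.-H. and Kim, S.-H. (2006). A note on collapsibility in DAG models of contingency tables. *Scand. J. Statist.*
- Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks.*
- Lin, R., Guo, Y. and Gan, K. (2025). Optimal adjustment sets for nonparametric estimation of weighted controlled direct effect. arXiv:2506.09871.
- Maasch, J. et al. (2025). Local causal discovery for structural evidence of direct discrimination. *AAAI.*
- Okubo, S. (2026). Optimal covariate adjustment beyond the average treatment effect: treated-population and overlap-weighted estimands. arXiv:2609.11222.
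- Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems.*
- Pearl, J. (2000). *Causality.*
- Perković, E., Textor, J., Kalisch, M. and Maathuis, M. H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR.*
- Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR.*
- Runge, J. (2021). Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. *NeurIPS.*
- Shachter, R. D. (1998). Bayes-ball: the rational pastime. *UAI.*
- Shpitser, I., VanderWeele, T. and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. *UAI.*
- Smucler, E., Sapienza, F. and Rotnitzky, A. (2022). Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika.*
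- van der Vaart, A. W. (1998). *Asymptotic Statistics.*
- Witte, J., Henckel, L., Maathuis, M. H. and Didelez, V. (2020). On efficient adjustment in causal graphs. *JMLR.*

# Appendix

## A Graph Terminology and Test Laws

A *walk* may repeat vertices and edges. An interior position is a *collider* if both of its edges point into it. A walk is *open given* $\mathbf S$ if its colliders lie in $\mathbf S$ and its other interior positions do not. A *trek* is a walk without colliders. It consists of two directed paths, possibly trivial, leaving a common *top*.

We use three standard facts about disjoint sets $\mathbf X,\mathbf X',\mathbf S$.

- $\mathbf X\perp_{\mathcal G}\mathbf X'\mid\mathbf S$ if and only if no walk between $\mathbf X$ and $\mathbf X'$ is open given $\mathbf S$ (Shachter, 1998).
- $\mathbf X\perp_{\mathcal G}\mathbf X'\mid\mathbf S$ if and only if $\mathbf S$ separates $\mathbf X$ from $\mathbf X'$ in the moral graph of $\mathrm{An}(\mathbf X\cup\mathbf X'\cup\mathbf S)$ (Lauritzen et al., 1990).
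- d-separation satisfies decomposition, weak union and contraction (Pearl, 1988).

**Definition A.1 (Unfolding a walk).** Let $\omega=(v_0,\dots,v_n)$ avoid $Y$ and visit $A$ at most once. Fix $\beta\in[0,1)$ and $\rho\in(0,1)$. Call a position a *source* if no edge of $\omega$ points into it. Attach a sign $X_i$ to each position as follows.

- The signs at the sources are independent, with mean $\beta$.
- Every other $X_i$ is the product of the one or two signs pointing into it and a fresh noise sign of mean $\rho$.

The variable at a vertex $v$ of $\omega$ is the vector $(X_i:v_i=v)$. All other vertices carry independent fair signs.

Each coordinate of $v$ depends only on coordinates of $\mathrm{Pa}(v)$ and on its own noise. The resulting law is strictly positive, so it belongs to $\mathcal P(\mathcal G)$.

## B Proofs for Sections 2 and 3

### B.1 Proof of Theorem 2.4

Let $Q_a$ be the law obtained by setting $A=a$, drawing $\mathbf Z_1$ and $\mathbf Z_2$ independently from their margins, and drawing the rest from $P(\cdot\mid A,\mathbf Z)$. For every function $\varphi$,

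$$
\mathbb E[r_{\mathbf Z}\varphi]=\sum_{a=\pm1}a\,\mathbb E_{Q_a}\varphi .\tag{B.1}
$$

**Lemma B.1 (Balance).** *The set $\mathbf Z$ is valid if and only if (V1) holds and*

$$
Q_a(\mathbf m',\mathbf c)=p(\mathbf m')\,p(\mathbf c)\quad\text{for } a=\pm1 \text{ and all } P\in\mathcal P(\mathcal G).\tag{B.2}
$$

*Proof.* Suppose (V1) fails. Take a directed path from $Y$ to some $d\in\mathbf Z$ with no other vertex in $\mathbf Z$. Let all vertices off the path be independent fair signs. Let $Y=A\eta$, where $\eta$ is an independent sign of mean $1/2$. Let each later vertex of the path equal its predecessor times a fresh sign of mean $\rho$. Then $\theta=1$. As $\rho\to1$, the regression $\mu_{\mathbf Z}(a,\mathbf z)$ tends to the value of $d$ for both $a$, so $\theta_{\mathbf Z}\to0$. Thus $\mathbf Z$ is invalid.

Under (V1), the local Markov property at $Y$ gives

$$
\theta_{\mathbf Z}-\theta=\sum_{a,\mathbf m',\mathbf c}a\,\mu(a,\mathbf m',\mathbf c)\,\{Q_a(\mathbf m',\mathbf c)-p(\mathbf m')p(\mathbf c)\}.
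$$

The term in braces does not depend on the conditional table of $Y$. As that table varies, $\mu$ ranges over an open set. The claim follows. ∎

**Lemma B.2 (Excluded walks).** *If $\mathbf Z$ is valid, none of the following exists.*

- **(W1)** *A walk from $\mathbf O\setminus\mathbf Z$ to $A$ that is open given $\mathbf Z$.*
- **(W2)** *A walk from $\mathbf O\setminus\mathbf Z$ to one of the blocks $\mathbf Z_1,\mathbf Z_2$ that is open given $\mathbf Z$, has a collider, and has all its colliders in the other block.*
- **(W3)** *A trek between $\mathbf M'$ and $\mathbf C$ that avoids $A$ and avoids at least one block.*
- **(W4)** *A trek with both ends in $\mathbf M'$ whose first $\mathbf Z$-position is in $\mathbf Z_2$, whose last $\mathbf Z$-position is in $\mathbf Z_1$, and which visits $A$ at most once and only between these two positions.*

*Proof.* Every vertex of such a walk is an ancestor of an endpoint or of a collider. By (V1), the walk therefore avoids $Y$. In (W1) we may stop at the first visit to $A$. Once (W1) is excluded, a walk of type (W2) avoids $A$. So in each case we can unfold the walk.

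*Types (W1) and (W2).* Take $\beta=1/2$ and consider the limit $\rho=1$. If there are $k$ colliders, there are $k+1$ source signs $S_0,\dots,S_k$, listed in order. We have $X_0=S_0$ and $X_n=S_k$, and the $l$th collider carries $S_{l-1}S_l$. Hence

$$
X_0=X_n\prod_{i\text{ a collider}}X_i .
$$

The coordinates of $(A,\mathbf Z)$ on the walk are exactly $X_n$ and the collider signs, and these are in bijection with $(S_0,\dots,S_k)$. Every value of $(A,\mathbf Z)$ thus has positive probability at $\rho=1$. So $Q_a$ is continuous there, and (B.2) forces $\mathbb E_{Q_a}X_0=\mathbb EX_0=1/2$.

In (W1), $\mathbb E_{Q_a}X_0=a\,e_1e_2$, where $e_j$ is the mean of the product of the collider signs in $\mathbf Z_j$. Each $e_j$ is a power of $1/2$, so $a=-1$ gives a contradiction. In (W2), $\mathbb E_{Q_a}X_0=\mathbb E[S_k]\,\mathbb E[S_0S_k]=1/8$, again a contradiction.

*Types (W3) and (W4).* Take $\beta=0$ and any $\rho\in(0,1)$. Then $X_0,\dots,X_n$ is a symmetric Markov chain of fair signs, with $\mathbb E[X_0X_n]=\rho^n$.

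In (W3), $A$ is independent of all other variables and the two blocks are independent. So $\mathbf O$ has the same law under $Q_a$ as under $P$, and $\mathbb E_{Q_a}[X_0X_n]=\rho^n$. But (B.2) requires the value $0$.

In (W4), let $i<j$ be the first and last $\mathbf Z$-positions. Then $\mathbb E[X_0X_n\mid A,\mathbf Z]=\rho^{\,i+n-j}X_iX_j$, which has mean $0$ under $Q_a$. But (B.2) requires the value $\rho^n$. ∎

**Lemma B.3 (Structure of a valid set).** *Let $\mathbf Z$ be valid.*

*(a) Condition (V2) holds.*

*(b) Let $\omega$ be a walk, open given $\mathbf Z_1$, from $m\in\mathbf M'\setminus\mathbf Z_1$ to $x\in\{A\}\cup\mathbf C\cup\mathbf Z_2$, with no earlier vertex in that set. Then $\omega$ is a trek, $x\in\mathbf Z_2$, and the top of $\omega$ lies in $\mathbf U$.*

*Proof.* (a) Suppose a walk from $u\in(\mathbf C\cup\mathbf U)\setminus\mathbf Z_2$ to $\{A\}\cup\mathbf Z_1$ is open given $\mathbf Z_2$. Stop it at its first vertex $b$ in $\{A\}\cup\mathbf Z_1$. It is then open given $\mathbf Z$. If $u\in\mathbf U$, prefix the reverse of the path in (U2), which creates no collider. In both cases we obtain a walk from $\mathbf O\setminus\mathbf Z$ to $b$ that is open given $\mathbf Z$.

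By (W1), $b\in\mathbf Z_1$. By (W2), the walk has no collider. So a trek joins $u$ to $b$. If $u\in\mathbf U$, this contradicts (U1). If $u\in\mathbf C$, continue from $b$ to $\mathbf M'$ along a directed path of mediators. The resulting trek avoids $A$ and $\mathbf Z_2$, so it has type (W3), a contradiction.

(b) The walk $\omega$ is open given $\mathbf Z$, so $x\neq A$ by (W1). Suppose $x\in\mathbf C\setminus\mathbf Z_2$. If $\omega$ has no collider, it has type (W3). If it has one, the segment from its last collider to $x$ contradicts (a). Hence $x\in\mathbf Z_2$, and $\omega$ is a trek by (W2).

The top $t$ of $\omega$ satisfies (U2). Suppose that it violates (U1). By (W1), a directed path from $A$ to $m$ meets $\mathbf Z_1$, so $\mathrm{An}(A)\subseteq\mathrm{An}(\mathbf Z_1)$. There are two cases.

*Case 1: $\mathrm{An}(t)\cap\mathrm{An}(\mathbf Z_1)=\emptyset$.* Then $t$ has a common ancestor $s$ with some $c\in\mathbf C$. The trek

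$$
m\leftarrow\cdots\leftarrow t\leftarrow\cdots\leftarrow s\to\cdots\to c
$$

consists of descendants of $s$. It therefore avoids $A$ and $\mathbf Z_1$, and has type (W3).

*Case 2: $\mathrm{An}(t)\cap\mathrm{An}(\mathbf Z_1)\neq\emptyset$.* Choose a trek $\gamma$ without repeated vertices from $t$ to some $b\in\mathbf Z_1$. Follow $\omega$ from $m$ to $t$, then $\gamma$, then a directed path of mediators from $b$ to $\mathbf M'$. Neither junction is a collider, so this is a trek $\pi$. Let $y$ be the first vertex of $\gamma$ in $\mathbf Z\cup\{A\}$.

- If $y=A$, the part of $\pi$ up to $y$ has type (W1).
- If $y\in\mathbf Z_2$, then $\pi$ has type (W4).
- If $y\in\mathbf Z_1$, then $t\ne x$, so the last edge of $\omega$ points into $x$. Follow $\omega$ to $x$, return along it to $t$, and follow $\gamma$ to $y$. This walk is open given $\mathbf Z$ and its only collider is $x$, so it has type (W2).

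Every case contradicts Lemma B.2. Hence $t\in\mathbf U$. ∎

**Necessity.** Lemmas B.1 and B.3(a) give (V1) and (V2). Suppose a walk from $m\in\mathbf M'\setminus\mathbf Z_1$, open given $\mathbf Z_1\cup\mathbf U$, violates (V3). Stop it at its first vertex $x$ in $\{A\}\cup\mathbf C\cup\mathbf Z_2\cup\mathbf U$. The stopped walk is open given $\mathbf Z_1$.

If $x\notin\mathbf U$, the stopped walk avoids $\mathbf U$, contrary to Lemma B.3(b).

If $x\in\mathbf U$, then $x$ is a collider of the original walk. There is no earlier collider, since the last such collider would lie in $\mathbf Z_1$ and be joined to $x$ by a trek, contrary to (U1). So the stopped walk is a trek whose top $t$ precedes $x$, and it has no vertex in $\mathbf Z$ before $x$. Thus $t$ satisfies (U2). As an ancestor of $x$, it also satisfies (U1). Hence $t\in\mathbf U$, contrary to the choice of $x$.

**Sufficiency.** By (V2), under $Q_a$ the vectors $\mathbf Z_1$ and $(\mathbf Z_2,\mathbf C,\mathbf U)$ are independent, each with its law under $P$. By (V3), the law of $\mathbf M'$ given $(A,\mathbf Z,\mathbf C,\mathbf U)$ is $p(\mathbf m'\mid\mathbf z_1,\mathbf u)$. By (U1), $\mathbf U$ is independent of $(\mathbf C,\mathbf Z_1)$ under $P$. Therefore

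$$
Q_a(\mathbf m',\mathbf c)=\sum_{\mathbf z_1,\mathbf u}p(\mathbf z_1)\,p(\mathbf c,\mathbf u)\,p(\mathbf m'\mid\mathbf z_1,\mathbf u)
=p(\mathbf c)\sum_{\mathbf z_1,\mathbf u}p(\mathbf z_1,\mathbf u)\,p(\mathbf m'\mid\mathbf z_1,\mathbf u)=p(\mathbf c)\,p(\mathbf m').
$$

Lemma B.1 completes the proof. ∎

### B.2 Proof of Theorem 3.1

(a) For fixed state spaces, the DAG model is a regular parametric model with maximum likelihood estimator $\widehat P$. Its tangent space is the orthogonal sum $T=\bigoplus_vT_v$. Here $T_v$ consists of the functions of $(v,\mathrm{Pa}(v))$ with zero mean given $\mathrm{Pa}(v)$. The projection onto $T_v$ is

$$
\Pi_v\varphi=\mathbb E[\varphi\mid v,\mathrm{Pa}(v)]-\mathbb E[\varphi\mid\mathrm{Pa}(v)].
$$

The plug-in estimator is efficient, and its influence function is the projection onto $T$ of any gradient of $\theta$ (van der Vaart, 1998, Chapters 8 and 25). For each VAS, $\psi_{\mathbf Z}$ is a gradient, which gives the variance identity.

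It remains to project $\psi_{\mathbf O}=r(Y-\mu)+h$. The first term lies in $T_Y$. By the local Markov property, $\Pi_v$ annihilates functions of non-descendants of $v$. So $\Pi_vh=0$ for $v\notin\mathrm{An}(\mathbf O)$, and the formula follows.

(b) By (a), equality holds at $P$ if and only if $h\in T$.

*Sufficiency.* We claim that if $\mathbf S$ is complete and $\mathrm{An}(\mathbf S)$ has no v-structure, then every mean-zero function $\varphi$ of $\mathbf S$ lies in $T$. We use induction on $|\mathrm{An}(\mathbf S)|$, the empty case being trivial.

Let $s$ be the last vertex of $\mathbf S$ in a topological order. Then $\mathbf S\subseteq\{s\}\cup\mathrm{Pa}(s)$, so $\varphi-\mathbb E[\varphi\mid\mathrm{Pa}(s)]\in T_s$. The remainder is a mean-zero function of $\mathrm{Pa}(s)$. That set is complete, because there is no v-structure at $s$, and it has fewer ancestors. This proves the claim. Applying it to $f$ and $g$ gives $h\in T$.

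*Necessity.* Let $u,u'$ be distinct and nonadjacent. Suppose that the vertices which are not proper descendants of both carry independent fair signs. We claim that $uu'$ is orthogonal to $T$. If $x$ is a proper descendant of both, then $\Pi_x(uu')=0$ by the local Markov property. Otherwise $\{x\}\cup\mathrm{Pa}(x)$ consists of some of the independent signs and omits $u$ or $u'$. Both conditional expectations in $\Pi_x(uu')$ then vanish.

In the following two laws, every noise sign has mean $\rho\in(0,1)$, and unspecified vertices are independent fair signs.

- Suppose $u,u'$ are nonadjacent and lie both in $\mathbf M'$ or both in $\mathbf C$. Set $Y=Auu'\eta$. Then $h=2\rho\,uu'$.
- Suppose $u\to v\leftarrow u'$ is a v-structure in $\mathrm{An}(\mathbf O)$. Set $v=uu'\xi$, pass noisy copies of $v$ along a directed path to some $o\in\mathbf O$, and set $Y=Ao\eta$. Then $h=2\rho\,o$.

In both cases $\mathbb E[h\,uu']>0$, so $h\notin T$. ∎

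## C Proofs for Sections 4 and 5

### C.1 Proof of Lemma 4.5

By Lemma B.3(b), condition (4.1) implies $\mathbf M'\setminus\mathbf Z_1\perp_{\mathcal G}\{A\}\cup\mathbf C\cup\mathbf Z_2\mid\mathbf Z_1$. Together with (V2), this gives

$$
p(\mathbf m',\mathbf c\mid a,\mathbf z)=p(\mathbf m'\mid\mathbf z_1)\,p(\mathbf c\mid\mathbf z_2).\tag{C.1}
$$

So $Q_1$ and $Q_{-1}$ induce the same law $Q$ on $(\mathbf Z,\mathbf O)$. Under $Q$, the vectors $(\mathbf Z_1,\mathbf M')$ and $(\mathbf Z_2,\mathbf C)$ are independent, each with its law under $P$.

Write

$$
\psi_{\mathbf Z}=r_{\mathbf Z}(Y-\mu)+\Delta,\qquad \Delta=r_{\mathbf Z}(\mu-\mu_{\mathbf Z})+f_{\mathbf Z}+g_{\mathbf Z}.
$$

By (V1), $r_{\mathbf Z}$ and $\Delta$ are functions of non-descendants of $Y$. With $\nu=\mathrm{Var}(Y\mid A,\mathbf O)$, it follows that

$$
\sigma^2_{\mathbf Z}=\mathbb E[r_{\mathbf Z}^2\nu]+\mathbb E\Delta^2,\qquad \sigma^2_{\mathbf O}=\mathbb E[r^2\nu]+\mathbb Eh^2 .
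$$

We compare the two terms separately. By (B.2),

$$
\mathbb E[r_{\mathbf Z}\mid a,\mathbf o]=a\,Q_a(\mathbf o)/p(a,\mathbf o)=r(a,\mathbf o).
$$

Jensen's inequality gives $\mathbb E[r_{\mathbf Z}^2\nu]\ge\mathbb E[r^2\nu]$.

Next, apply (B.1) and integrate out $(\mathbf Z_2,\mathbf C)$ under $Q$:

$$
\mathbb E[r_{\mathbf Z}(\mu-\mu_{\mathbf Z})f]=\mathbb E_Q[(\tau-\tau_{\mathbf Z})f]=\mathbb E[(f-f_{\mathbf Z})f].
$$

By (C.1), $g_{\mathbf Z}=\mathbb E[g\mid\mathbf Z_2]=\mathbb E[g\mid A,\mathbf Z,\mathbf M']$. Hence $\mathbb E[g_{\mathbf Z}f]=\mathbb E[gf]$, and so $\mathbb E[\Delta f]=\mathbb E[hf]$. Exchanging the roles of the two blocks gives $\mathbb E[\Delta g]=\mathbb E[hg]$. Thus $\mathbb E[\Delta h]=\mathbb Eh^2$, and

$$
\mathbb E\Delta^2=\mathbb Eh^2+\mathbb E(\Delta-h)^2\ge\mathbb Eh^2 .
$$

∎

### C.2 Proof of Lemma 4.6

Take an open walk violating (4.1), and stop it at its first vertex in $\{A\}\cup\mathbf C\cup\mathbf Z_2$. By Lemma B.3(b), it is a trek from some $m\in\mathbf M'\setminus\mathbf Z_1$ to some $x\in\mathbf Z_2$, with top $t\in\mathbf U$. In particular $t\ne m$.

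By (W1), a directed path from $A$ to $m$ meets $\mathbf Z_1$. Let $b$ be its last vertex in $\mathbf Z_1$, and form the walk

$$
b\to\cdots\to m\leftarrow\cdots\leftarrow t\to\cdots\to x ,
$$

where possibly $t=x$. Only its two end positions are in $\mathbf Z$. It avoids $\{A\}\cup\mathbf C$, since its vertices are mediators or descendants of $t$.

Let $n$ be its length and $j$ the position of its collider. Unfold it with $\beta=0$, and redefine $Y=AX_j\eta$, where $\eta$ is an independent sign of mean $\rho$. The law remains in $\mathcal P(\mathcal G)$, because $A$ and $m$ are parents of $Y$.

For the O-set we have $r=2A$, $\mu=\rho AX_j$ and $h=2\rho X_j$. Hence $\psi_{\mathbf O}=2AY$ and $\sigma^2_{\mathbf O}=4$.

For $\mathbf Z$, the end signs $X_0$ and $X_n$ are independent and fair, and they are jointly independent of the noise signs. So $r_{\mathbf Z}=2A$. The product $X_0X_jX_n$ is the product of the $n-1$ noise signs on the walk. It follows that $\mu_{\mathbf Z}=\rho^nAX_0X_n$ and $f_{\mathbf Z}=g_{\mathbf Z}=0$. Hence $\sigma^2_{\mathbf Z}=4(1-\rho^{2n})$, which tends to $0$ as $\rho\to1$. ∎

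### C.3 Proof of Lemma 4.7

Let $\mathcal H$ be the moral graph of $\mathrm{An}(\mathbf O\cup\{A\})$. Since $\mathbf M\subseteq\mathrm{An}(\mathbf M')$, the d-separation in Definition 4.3 is equivalent to separation in $\mathcal H$.

*A free root gives a violating VAS.* Let $W$ be free, and put $\mathbf B=\mathbf M\setminus\mathbf D_W$. If $W$ were an ancestor of $\{A\}\cup\mathbf C$, a trek with top $W$ would join $\mathbf D_W$ to that set while avoiding $\mathbf B$. So $W\notin\mathrm{An}(\{A\}\cup\mathbf C\cup\mathbf B)$. Being a root, $W$ is independent of $(\mathbf B,\mathbf C)$.

The vertex $W$ belongs to $\mathcal H$, so adding it to the separator gives

$$
\mathbf D_W\perp_{\mathcal G}\{A\}\cup\mathbf C\mid\mathbf B\cup\{W\}.
$$

For $\mathbf Z=\mathbf B\cup\mathbf C\cup\{W\}$, we therefore have

$$
Q_a(\mathbf m',\mathbf c)=\sum_{\mathbf b,w}p(\mathbf b)\,p(\mathbf c)\,p(w)\,p(\mathbf m'\mid\mathbf b,w)=p(\mathbf m')\,p(\mathbf c).
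$$

Condition (V1) holds, so $\mathbf Z$ is valid by Lemma B.1. A directed path from $W$ to $\mathbf M'$ avoids $\mathbf B$, so (4.1) fails.

*A violating VAS gives a free root.* As in Section C.2, there is a vertex $t\in\mathbf U$. Let $W$ be a root in $\mathrm{An}(t)$. By (U1), $\mathbf Z_1\cap\mathrm{De}(W)=\emptyset$. By (U2), $\mathbf D_W$ contains some $m\in\mathbf M'\setminus\mathbf Z_1$.

Property (U1) and weak union give $\mathbf U\perp_{\mathcal G}\{A\}\cup\mathbf C\mid\mathbf Z_1$. Combining this with (V3) by decomposition and contraction yields

$$
\mathbf M'\setminus\mathbf Z_1\ \perp_{\mathcal G}\ \{A\}\cup\mathbf C\ \mid\ \mathbf Z_1 .
$$

The moral graph for this statement is again $\mathcal H$. Every vertex of $\mathbf D_W$ is joined to $m$ by a trek with top $W$, and this trek lies in $\mathcal H$ and avoids $\mathbf Z_1$. Hence $\mathbf Z_1$ separates all of $\mathbf D_W$ from $\{A\}\cup\mathbf C$ in $\mathcal H$. So does its superset $\mathbf M\setminus\mathbf D_W$, and $W$ is free. ∎

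### C.4 Proof of Corollary 5.1

Since $\mathbf K\cap\mathrm{De}(\mathbf N)=\emptyset$, every mediator in $\mathrm{De}(\mathbf N)$ lies in $\mathbf N$. Hence $\mathrm{Pa}(\mathbf N)\setminus\mathbf N$ survives the deletion, and the mediators of $\mathcal G_{\mathbf K}$ are $\mathbf M\setminus\mathbf N$. Each admissible $\mathbf Z$ therefore has the same two blocks in both graphs. Moreover, $\mathcal G_{\mathbf K}$ contains the edge $A\to Y$.

Summing out the deleted vertices maps $\mathcal P(\mathcal G)$ into $\mathcal P(\mathcal G_{\mathbf K})$. The mediators in $\mathrm{Pa}(\mathbf N)\setminus\mathbf N$ belong to $\mathbf K$. Apart from $A$, the other members of that set are non-descendants of $A$. By the truncated factorization, $\theta^{\mathbf K}(P)$ is thus the WCDE of the marginal law in $\mathcal G_{\mathbf K}$. The quantities $\theta_{\mathbf Z}$ and $\sigma^2_{\mathbf Z}$ also depend only on this marginal law, and all three are continuous in it.

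Conversely, take any law in $\mathcal P(\mathcal G_{\mathbf K})$. Let each vertex of $\mathbf N\setminus\{Y\}$ record the vector of its parents' values, replaced by a uniform value with probability $\varepsilon$. Let $Y$ read off $\mathrm{Pa}(\mathbf N)\setminus\mathbf N$ from its own parents and use its table from $\mathcal G_{\mathbf K}$. Make the remaining deleted vertices independent fair signs. This defines laws in $\mathcal P(\mathcal G)$ whose margins converge to the given law as $\varepsilon\to0$.

The margins are therefore dense in $\mathcal P(\mathcal G_{\mathbf K})$. So validity, uniform variance inequalities and suprema of variance ratios are the same in both models. Theorems 2.4 and 4.4, applied to $\mathcal G_{\mathbf K}$, complete the proof. ∎
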